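# POLYGONAL RELAXATION SCHEDULES AND THE RESTITUTION SPECTRUM OF THE INERTIAL RELAXED CQ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inertial relaxed CQ algorithm of Dang, Sun and Xu is motivated by a second-order differential inclusion, which does not say how a trajectory rebounds from a constraint. We determine the rebounds that the algorithm produces in its small-step limit. The setting is finite dimensional, the constraint functions are smooth and each takes a negative value, and the relaxation sequence lies in $(0,1]$, is bounded away from zero and has a mean. The algorithm selects a single coefficient of restitution exactly when this sequence is asymptotically given by the cross-ratios of polygons in the projective line, all with the same coefficient. The coefficients that can be selected form the set
$$\Big\{0,\frac18\Big\}\cup\Big[\frac14,\frac13\Big)\cup\Big[\frac{11+5\sqrt5}{64},\frac7{18}\Big)\cup\Big[\frac{27}{64},1\Big).$$
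For every other such sequence, the interpolated iterates fail to converge beyond a transversal first impact.

*Key words and phrases.* Split feasibility problem, inertial technique, relaxation, impact law, frieze pattern.

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ with
$$x\in C,\qquad Ax\in Q,\tag{1.1}$$
where $C$ and $Q$ are closed convex sets and $A$ is linear. Byrne's CQ algorithm [5] projects onto both sets. Yang [16] replaced them by halfspaces $C_k$ and $Q_k$, obtained by linearizing the constraints at the current iterate. Dang, Sun and Xu [8] added inertia and a Krasnoselski–Mann relaxation:
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kP_{C_k}\big(y^k-\gamma A^T(I-P_{Q_k})Ay^k\big).\tag{1.2}$$
Their analysis allows any *schedule* $(\alpha_k)\subset(0,1)$ with $\inf\alpha_k>0$, as well as $\alpha_k\equiv1$.

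Following Alvarez and Attouch [1], they motivate the inertial term by a damped second-order inclusion. If $\theta_k=1-\rho h$, $\gamma$ is proportional to $h^2$, and step $k$ is assigned the time $kh$, then the formal limit of (1.2) is
$$0\in\ddot x+\rho\dot x+F(x)+N_C(x).\tag{1.3}$$
Here $F$ comes from the constraint $Ax\in Q$, and $N_C$ is the normal cone. This inclusion does not determine the motion after it reaches $\partial C$. One also needs an impact law, such as Newton's law
$$\dot x(t+)=\dot x(t-)-(1+e)\langle\dot x(t-),n\rangle n,\tag{1.4}$$
where $n$ is the outer unit normal and $e$ is the coefficient of restitution. No such coefficient appears in (1.2). We therefore ask: *which schedules make the algorithm select an impact law, and which laws can be selected?*

The closest earlier work is in nonsmooth mechanics. Moreau–Yosida regularization leads to elastic impacts, $e=1$ [14, 2]. Projecting an extrapolated point leads to inelastic impacts, $e=0$; see Maury [10] and Bernicot and Lefebvre-Lepot [3] for linearized constraints, and Bernicot and Venel [4] for exact projections. These schemes correspond to $\alpha_k\equiv1$. Paoli and Schatzman [12, 13] obtain any $e\in[0,1]$ from a different scheme, in which $e$ is an explicit parameter. Convergence theory for inertial Krasnoselski–Mann iterations, such as [8, 9], concerns the limit $k\to\infty$ and does not address our question.

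We answer both parts of it under the assumptions of Section 3.1: finite dimension, smooth constraint functions that take negative values, and a schedule that is bounded away from zero and has a mean. A periodic schedule selects a law if and only if the numbers $4(1-\alpha_k)$ are the consecutive cross-ratios of $m$ cyclically ordered points of the projective line. For each $m\ge3$ this gives a family with $m-3$ parameters. Theorem 4.2 also covers nonperiodic schedules. Theorem 4.3 identifies all selectable coefficients. For example, $3/10$, $3/8$ and $1/2$ can be selected, whereas $1/5$, $1/3$ and $2/5$ cannot.

The correspondence between projective polygons, Coxeter's frieze patterns [7] and recurrences with antiperiodic solutions is classical; see [11]. The new step in the classification is to show that a fixed rebound speed forces this structure on a piecewise linear iteration. Our use of an interior ball and Helly's theorem for compactness is standard for impact schemes. The energy estimate needs a separate argument, because a variable schedule can create kinetic energy.

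Section 2 introduces a scalar model of one impact. Section 3 shows that this model governs the limits of (1.2). Section 4 contains the classification and the spectrum, and Section 5 gives examples.

## 2. Preliminaries

Write $[t]_+=\max\{t,0\}$, and let $[V,W]$ be the determinant of $V,W\in\mathbb R^2$. Fix $R_1\in(0,1)$. For a two-sided sequence $\omega=(\omega_j)_{j\in\mathbb Z}$ in $[R_1,1]$, put $\beta_j=1-\omega_j$ and consider
$$b_j=a_j+u_j,\qquad u_{j+1}=u_j-\omega_j[b_j]_+,\qquad a_{j+1}=a_j+u_{j+1}.\tag{2.1}$$
This is (1.2) for $C=(-\infty,0]$, $A=0$ and $\theta_k=1$, with position $a_j$, velocity $u_j$ and extrapolated point $b_j$. Note that
$$a_{j+1}=b_j-\omega_j[b_j]_+,\qquad b_{j+1}\le b_j+u_{j+1}.\tag{2.2}$$
When $b_j\ge0$, the step is linear. With $a_{j-1}=a_j-u_j$, it has the two equivalent forms
$$a_{j+1}=\beta_j(2a_j-a_{j-1}),\qquad \binom{b_{j+1}}{u_{j+1}}=M_j\binom{b_j}{u_j},\quad M_j=\begin{pmatrix}1-2\omega_j&1\\-\omega_j&1\end{pmatrix},\tag{2.3}$$
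and $\det M_j=\beta_j$.

**Definition 2.1.** For $K\in\mathbb Z$ and a *phase* $s\in[0,1]$, let $\mathcal O(K,s)$ be the forward orbit of (2.1) with $(b_K,u_K)=(s,1)$. Its *exit index* $L$ is the least $j>K$ with $b_j\le0$. Its *rebound* is $E_K^\omega(s)=-u_L$.

We omit $\omega$ when it is fixed. From index $K+1$ on, $\mathcal O(K,0)$ coincides with $\mathcal O(K+1,1)$.

**Lemma 2.1.** *The number $L-K$ is bounded in terms of $R_1$. For $j\ge L$ we have $u_j=u_L\le0$ and $b_j=b_L+(j-L)u_L$. For fixed $\omega$, the values $E_K(s)$ form an interval. Finally, $E_K(1)=0$ if and only if $\beta_K=0$.*

*Proof.* Suppose that $b_j>0$ for $K<j\le K+N$. By (2.2), $a_j\ge0$ for these $j$. For $K+2\le j\le K+N$, the inequality $2a_j-a_{j-1}>0$ gives $a_j>0$ and $z_j:=a_{j-1}/a_j\in[0,2)$. Consecutive ratios satisfy
$$z_{j+1}=\frac1{\beta_j(2-z_j)}\ge\frac{\max\{1/2,z_j\}}{1-R_1}.$$
This bounds $N$. Next, $u_L=b_L-\beta_{L-1}b_{L-1}\le0$, and the formulas for $j\ge L$ follow by induction.

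Thus $E_K(s)=-u_{K+N}$ for a fixed large $N$, so $E_K$ is continuous. Since $E_K(0)=E_{K+1}(1)$, the values form an interval.

Let $s=1$. If $\beta_K=0$, then $b_{K+1}=u_{K+1}=0$. Conversely, if $E_K(1)=0$, then all $u_j\ge0$, and hence $0\ge b_L=a_L\ge a_{K+1}=\beta_K$. □

**Lemma 2.2.** *Let (2.1) hold for all $j\in\mathbb Z$, with $(u_j)$ bounded above, $b_0\ge0$ and $u_1<0$. Then there are $U>0$, $K\in\mathbb Z$ and $s\in(0,1]$ such that the orbit equals $U\cdot\mathcal O(K,s)$ from index $K$ on. Moreover, $u_j=U$ for $j\le K$, and $b_j<0$ for $j\le K-2$.*

*Proof.* The sequence $(u_j)$ is nonincreasing. Hence $U=\lim_{j\to-\infty}u_j$ exists, and $\sum_{j\le0}[b_j]_+<\infty$. If $U\le0$, then $(b_j)$ is nonincreasing by (2.2). Summability and $b_0\ge0$ force $b_j=0$ for $j\le0$. Then $u_0=u_1=0$, a contradiction.

So $U>0$, and $b_j\to-\infty$ as $j\to-\infty$. Since $u_1\ne U$, there is a first index $K$ with $b_K>0$. We have $u_j=U$ and $b_j=b_{j-1}+U$ for $j\le K$, which proves the claim. □

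**Definition 2.2.** Let $m\ge2$. An *$m$-gon* is a strictly increasing sequence $(\varphi_k)_{k\in\mathbb Z}$ with $\varphi_{k+m}=\varphi_k+\pi$. Put $W_k=(\cos\varphi_k,\sin\varphi_k)$. The sequence $\omega$ is *polygonal* if, for some $m$-gon,
$$4\beta_k=\frac{[W_{k-1},W_{k+1}]\,[W_k,W_{k+2}]}{[W_{k-1},W_k]\,[W_{k+1},W_{k+2}]}\qquad(k\in\mathbb Z).\tag{2.4}$$
Its *coefficient* is $e=(\beta_0\cdots\beta_{m-1})^{1/2}$.

For $m=2$ we get $\omega\equiv1$ and $e=0$. For $m\ge3$ there is a rational parametrization. The ratio (2.4) is unchanged by rotating all the vectors or rescaling any of them. So we may take $W_0=(1,0)$ and $W_i=(-t_i,1)$ with $t_1<\dots<t_{m-1}$. Put $g_i=t_{i+1}-t_i$ for $1\le i\le m-2$, let $S=\sum g_i$, and set $g_0=g_{m-1}=\infty$. Then
$$4\beta_0=\frac S{g_1},\qquad 4\beta_i=\Big(1+\frac{g_i}{g_{i-1}}\Big)\Big(1+\frac{g_i}{g_{i+1}}\Big)\quad(1\le i\le m-2),\qquad 4\beta_{m-1}=\frac S{g_{m-2}},\tag{2.5}$$
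$$2^me=\frac{S\prod_{i=1}^{m-3}(g_i+g_{i+1})}{\prod_{i=1}^{m-2}g_i}.\tag{2.6}$$
In particular, every $\beta_k\ge1/4$ when $m\ge3$.

## 3. The modified inertial relaxed CQ algorithm and its continuous limit

### 3.1. The scaled algorithm

The following assumptions hold throughout Sections 3 and 4.

(1) The spaces are finite dimensional, $C=\{c\le0\}$ and $Q=\{q\le0\}$. The functions $c$ and $q$ are convex and continuously differentiable, each takes a negative value, and $\nabla q$ is locally Lipschitz.

(2) The schedule satisfies $\alpha_k\in[R_1,1]$, does not depend on $h$, and has a mean $\bar\alpha=\lim_N N^{-1}\sum_{k=1}^N\alpha_k$.

(3) A damping parameter $\rho\ge0$, a point $x_0$ with $c(x_0)<0$, and a velocity $v_0$ are given.

The SFP need not be consistent. As in [8], let
$$C_k=\{x: c(x^k)+\langle\nabla c(x^k),x-x^k\rangle\le0\},$$
$$Q_k=\{z: q(Ax^k)+\langle\nabla q(Ax^k),z-Ax^k\rangle\le0\}.$$

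**Algorithm 3.1.** For small $h>0$, take $x^0=x_0$ and $x^1=x_0+hv_0$. For $k\ge1$, apply (1.2) with $\theta_k=1-\rho h$ and $\gamma=h^2/\bar\alpha$. Let $x_h$ be the piecewise linear curve with $x_h(kh)=x^k$.

**Remark 3.1.** A bounded time interval involves finitely many steps. For $\rho>0$, our choice of $\theta_k$ on that interval is therefore compatible with the summability conditions of [8, Remark 3.1]. We do not impose the particular safeguard of [8, Theorem 3.1].

Put
$$v^k=\frac{x^k-x^{k-1}}h,\qquad f^k=A^T(I-P_{Q_k})Ay^k,\qquad w^k=y^k-\gamma f^k.$$
Then $f^k=G(x^k,y^k)$, where
$$G(x,y)=\frac{[q(Ax)+\langle\nabla q(Ax),A(y-x)\rangle]_+}{\|\nabla q(Ax)\|^2}\,A^T\nabla q(Ax).$$
Quotients with a vanishing gradient are read as zero. Near a point $(x,x)$, the map $G$ vanishes if $q(Ax)<0$. Otherwise $\nabla q(Ax)\ne0$, and $G$ is Lipschitz there. We define the force in (1.3) by $F(x)=G(x,x)$. Since $Q\subset Q_k$, we also have the linear growth bound $\|f^k\|\le\|A\|\operatorname{dist}(Ay^k,Q)$.

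Let $n(x)=\nabla c(x)/\|\nabla c(x)\|$ and $n^k=n(x^k)$, and set
$$B_k=\frac{c(x^k)+\langle\nabla c(x^k),w^k-x^k\rangle}h,\qquad p_k=\frac{[B_k]_+}{\|\nabla c(x^k)\|}.$$
Then $P_{C_k}w^k=w^k-hp_kn^k$, and the algorithm becomes
$$v^{k+1}=\hat v^k-\alpha_kp_kn^k,\qquad \hat v^k=(1-\rho h)v^k-h\frac{\alpha_k}{\bar\alpha}f^k.\tag{3.1}$$
We call $k$ a *contact step* if $p_k>0$, and put $p_k=0$ for $k\le0$. For bounded $x^k$ and $v^k$,
$$B_k=c(x^k)/h+\langle\nabla c(x^k),v^k\rangle+O(h).\tag{3.2}$$

The *free iteration* is (3.1) with $p_k$ replaced by zero. A *free motion* is a solution of $\ddot X+\rho\dot X+F(X)=0$. By assumption (2),
$$\sum_kh(\alpha_k/\bar\alpha)\,\delta_{kh}\rightharpoonup dt.\tag{3.3}$$
Suppose that the starting times, positions and velocities of free iterations converge as $h\to0$. Then their positions and velocities converge locally uniformly to those of the corresponding free motion. Indeed, Gronwall's inequality and the Arzelà–Ascoli theorem give compactness, (3.3) identifies the limit equation, and its solution is unique.

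A *limit schedule* is a sequence $\omega$ such that $\alpha_{k+j}\to\omega_j$ for every $j\in\mathbb Z$, along some sequence $k\to\infty$. Limit schedules exist by compactness, and their shifts are again limit schedules. Define
$$\mathcal E=\{E_K^\omega(s):\ \omega\text{ a limit schedule},\ K\in\mathbb Z,\ s\in[0,1]\}.$$

### 3.2. The continuous limit

We first magnify a bounded number of steps near the boundary.

**Lemma 3.1.** *Let $h\to0$ and $k=k(h)\to\infty$, with $x^k\to\bar x\in\partial C$, $v^k\to\bar v$ and $\alpha_{k+j}\to\omega_j$ for all $j$. Put $n=n(\bar x)$ and $\nu=\|\nabla c(\bar x)\|>0$. Suppose that $c(x^k)/(\nu h)\to a_0\in\mathbb R$, and let $(a_j,u_j)$ solve (2.1) with $u_0=\langle n,\bar v\rangle$. Then, for every $j\ge0$,*
$$\frac{c(x^{k+j})}{\nu h}\to a_j,\qquad v^{k+j}\to\bar v+(u_j-u_0)n,\qquad B_{k+j}\to\nu b_j,\qquad p_{k+j}\to[b_j]_+.$$

*Proof.* The first two limits at index $j$ imply the last two by (3.2). Then (3.1) gives the second limit at index $j+1$. The first follows from
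$$c(x^{k+j+1})=c(x^{k+j})+h\nu\langle n,v^{k+j+1}\rangle+o(h).\qquad\square$$

The energy change due to the projection is
$$D_i:=\|v^{i+1}\|^2-\|\hat v^i\|^2=-2\alpha_ip_i\langle n^i,v^{i+1}\rangle-\alpha_i^2p_i^2.\tag{3.4}$$
It can be positive. We control it by grouping the steps into complete rebounds.

**Lemma 3.2.** *Assume $\mathcal E\subset[0,1)$, and fix $T,\Lambda>0$. Along a sequence $h\to0$, let $1\le k_1\le k_2\le T/h$, and suppose that $\|v^i\|\le\Lambda$ for $i\le k_2$.*

*(a) We have $c(x^i)\le O(h)$ uniformly for $i\le k_2$, and $\sum_{i\le k_2}p_i=O(1)$.*

*(b) If $p_{k_1+j}\to0$ for every fixed $j\in\mathbb Z$, then $\limsup\sum_{i=k_1}^{k_2}D_i\le0$.*

*Proof.* (a) By (3.1), $p_i=O(1)$ for $i<k_2$. By (3.2), $c(x^i)\le O(h)$ for these $i$, and hence also for $i=k_2$. At a contact step, (3.2) also gives $c(x^i)\ge-O(h)$. The inequality
$$\|\nabla c(x^i)\|\,\|x^i-x_0\|\ge c(x^i)-c(x_0)$$
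then bounds the gradient away from zero. Consequently $p_{k_2}$ and $v^{k_2+1}$ are bounded too.

Let $C$ contain the ball of radius $2\varepsilon$ about $x_0$. At a contact step, $C_k$ with $k=i$ contains this ball but not $w^i$. Since $w^i-x^i=O(h)$, we get $\langle n^i,x^i-x_0\rangle\ge\varepsilon$ for small $h$. Thus (3.1) yields, for every $i\le k_2$,
$$R_1\varepsilon p_i\le\langle v^i,x^{i-1}-x_0\rangle-\langle v^{i+1},x^i-x_0\rangle+O(h).$$
Summation proves (a).

(b) Fix $\delta>0$. Call a contact step $i\le k_2$ *bad* if $\langle n^i,v^{i+1}\rangle\le-\delta$. A *run* is a maximal interval of consecutive contact steps. We claim that, for small $h$, every run containing a bad step has three properties:

- The sum of $D_i$ over the run is negative.
- The sum over each initial segment of the run is at most $\delta$.
- The run does not contain $k_1$.

Otherwise, choose bad steps $i=i(h)$ for which the claim fails. They tend to infinity, because $x_0$ is interior. By the proof of (a), $c(x^i)/h$ is bounded. Hence $c(x^{i+j})/h$ and $v^{i+j}$ are bounded for each $j\le0$. Pass to a diagonal subsequence and apply Lemma 3.1 from each of these indices. We obtain a two-sided orbit of (2.1), for a limit schedule, with $u_j\le\Lambda$, $b_0\ge0$ and $u_1\le-\delta$.

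By Lemma 2.2, this orbit is $U\cdot\mathcal O(K,s)$ from some index $K$ on. Let $L$ be its exit index and $E$ its rebound. Then $0<E<1$, since $-EU\le u_1<0$. Moreover, $b_j>0$ for $K\le j<L$, and $b_j<0$ outside $[K-1,L]$. In particular $0\in[K-1,L]$.

For small $h$, the run containing $i$ therefore starts at $i+K-1$ or $i+K$, and ends at $i+L-1$ or $i+L$. Its initial sums tend to numbers $u_j^2-U^2\le0$, and its total tends to $(E^2-1)U^2<0$. It has bounded length and $p_{i+K}\to Us>0$, so it cannot contain $k_1$. This contradiction proves the claim.

By (3.4), every step $i\le k_2$ that is not bad satisfies $D_i\le2\delta p_i$. At most one run is cut off by $k_2$. Therefore
$$\sum_{i=k_1}^{k_2}D_i\le\delta+2\delta\sum_{i\le k_2}p_i.$$
Now use (a) and let $\delta\to0$. □

**Theorem 3.1.** *Assume $\mathcal E\subset[0,1)$. Every sequence $h\to0$ has a subsequence along which $x_h$ converges locally uniformly to a curve $x:[0,\infty)\to C$. Every such limit is locally Lipschitz, has $x(0)=x_0$ and $\dot x(0+)=v_0$, and has a velocity of locally bounded variation. It solves (1.3) in the sense that*
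$$d\dot x+(\rho\dot x+F(x))\,dt+n(x)\,d\mu=0\tag{3.5}$$
*for a locally finite measure $\mu\ge0$ supported on $\{t:x(t)\in\partial C\}$. At every time in this set, (1.4) holds with some $e\in\mathcal E$.*

*Proof.* Fix $T$ and put $Z_k=1+\max_{i\le k}\|v^i\|^2$. For $ih\le T$ we have $\|x^i\|\le\|x_0\|+T\sqrt{Z_i}$. The linear growth of $f^i$ gives
$$\|\hat v^i\|^2\le\|v^i\|^2+\Lambda_1hZ_i,\tag{3.6}$$
where $\Lambda_1$ depends only on the data and $T$. Set $\Lambda^2=(2+\|v_0\|^2)\exp(\Lambda_1T)$.

Suppose that, for arbitrarily small $h$, there is a first $k\le T/h$ with $\|v^{k+1}\|>\Lambda$. Since $x_0$ is interior, Lemma 3.2(b) applies with $k_1=1$ and any choice of $k_2\le k$. For small $h$, all the corresponding sums are therefore at most $1$. Hence
$$Z_{l+1}\le2+\|v_0\|^2+\Lambda_1h\sum_{i\le l}Z_i\qquad(l\le k).$$
Gronwall's inequality gives $Z_{k+1}\le\Lambda^2$, a contradiction.

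The velocities are thus locally uniformly bounded. By Lemma 3.2(a) and (3.1), so are their variations. Helly's theorem gives a subsequence along which the velocities converge pointwise, $x_h\to x$ locally uniformly, and $\sum_k\alpha_kp_k\delta_{kh}\rightharpoonup\mu$. We have $c(x^k)\le O(h)$, with $|c(x^k)|=O(h)$ at contact steps. So $x(t)\in C$, and $\mu$ has the stated support. Passing to the limit in (3.1), using (3.3), gives (3.5). There are no contacts near time zero, so the initial conditions hold.

If $t$ is not an atom of $\mu$ and $kh\to t$, then $p_k\to0$ and $v^k\to\dot x(t)$. Now suppose that $k_1h\to t_1$, $v^{k_1}\to v_*$, and $p_{k_1+j}\to0$ for all $j$. Lemma 3.2(b) and (3.6) give
$$\|\dot x(t_2)\|^2\le\|v_*\|^2+O(t_2-t_1)\tag{3.7}$$
for non-atoms $t_2\in(t_1,T)$. Letting non-atoms $t_1$ and $t_2$ approach $t$ from either side, we get $\|\dot x(t+)\|\le\|\dot x(t-)\|$.

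Let $x(t)\in\partial C$. Write $n=n(x(t))$, $\nu=\|\nabla c(x(t))\|$, $\bar v=\dot x(t-)$ and $U=\langle n,\bar v\rangle\ge0$. By (3.5),
$$\dot x(t+)=\bar v-\mu(\{t\})n.$$
If $U=0$, the inequality just proved forces $\mu(\{t\})=0$, and (1.4) holds for every $e$.

Let $U>0$. Then $x$ is interior on some $[t-\eta,t)$, and $\mu(\{t\})>0$ because $x$ stays in $C$. Let $k$ be the first contact step after time $t-\eta$. Then $kh\to t$, and both $v^{k-1}$ and $v^k$ tend to $\bar v$. We have $B_{k-1}\le0<B_k$, and $B_k-B_{k-1}\to\nu U$ by (3.2). Along a subsequence, Lemma 3.1 therefore applies with an orbit $U\cdot\mathcal O(0,s)$. Let $E\in\mathcal E$ be the rebound of $\mathcal O(0,s)$. Summing the impulses of this orbit gives
$$\mu(\{t\})\ge(1+E)U.$$

Choose $k_1$ with $k_1-k\to\infty$ so slowly that $k_1h\to t$, $v^{k_1}\to\bar v-(1+E)Un$, and $p_{k_1+j}\to0$ for every $j$. Then (3.7) gives $|U-\mu(\{t\})|\le EU$. Hence $\mu(\{t\})=(1+E)U$, which is (1.4). □

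We say that the data have a *transversal first impact at $\tau$* if the free motion $X$ from $(x_0,v_0)$ first meets $\partial C$ at time $\tau$, with $U:=\langle n(X(\tau)),\dot X(\tau)\rangle>0$. The next result does not require $\mathcal E\subset[0,1)$.

**Theorem 3.2.** *Suppose that the data have a transversal first impact at $\tau$, and let $0<E\in\mathcal E$. There are $\eta>0$ and a sequence $h\to0$ along which $x_h$ converges uniformly on $[0,\tau+\eta]$. The limit is a free motion on either side of $\tau$, and satisfies (1.4) at $\tau$ with $e=E$.*

*Proof.* After a shift, $E=E_0^\omega(s)$. Let $k\to\infty$ through indices with $\alpha_{k+j}\to\omega_j$. Put $\nu=\|\nabla c(X(\tau))\|$, and choose $\eta_0\in(0,\tau)$ with $(c\circ X)'>0$ on $[\tau-\eta_0,\tau+\eta_0]$.

Let $\tilde x_h^i$ be the free iteration. For large $k$, the function
$$h\mapsto c(\tilde x_h^k)-h\nu U(s-1)$$
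is continuous and changes sign on $[(\tau-\eta_0)/k,(\tau+\eta_0)/k]$. Let $h$ be a zero. Then $kh\to\tau$, and $c(\tilde x_h^{k-1})/(\nu h)\to U(s-2)<0$.

Along the free iteration, $B_i=c(\tilde x_h^{i+1})/h+o(1)$ uniformly. The values $c(\tilde x_h^i)$ are negative and bounded away from zero until time $\tau-\eta_0$. They then increase up to index $k$. So $B_i<0$ for $i\le k-2$, and the true and free iterations agree up to index $k-1$.

Lemma 3.1, applied from that index, shows that the steps from $k$ on follow $U\cdot\mathcal O(0,s)$ in the limit. If $L$ is the exit index, then $c(x^{k+L+2})<0$ for large $k$, and
$$v^{k+L+2}\to v_*:=\dot X(\tau)-(1+E)U\,n(X(\tau)).$$
Since $E>0$, the free motion $X_*$ from $(X(\tau),v_*)$ satisfies $(c\circ X_*)'<0$ on some $[\tau,\tau+2\eta]$. Restart the free iteration at index $k+L+2$. Up to time $\tau+\eta$, the function $c$ decreases along it, and $B_i<0$ by (3.2). It is therefore the true iteration, and it converges to $X_*$. □

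## 4. Polygonal schedules and their restitution coefficients

### 4.1. Schedules that select an impact law

**Theorem 4.1.** *Let $\omega$ be a two-sided sequence in $[R_1,1]$, and let $e\ge0$. Then $E_K(s)=e$ for all $K$ and $s$ if and only if $\omega$ is polygonal with coefficient $e$. In particular, a constant rebound forces $\omega$ to be periodic and $e$ to be less than $1$.*

*Proof.* If $\omega\equiv1$, every orbit reaches $(0,0)$ within two steps, and its rebound is zero. By Lemma 2.1, a constant rebound $e=0$ forces $\omega\equiv1$, and a constant rebound $e>0$ forces all $\beta_k>0$. So we may assume that all $\beta_k>0$ and $e>0$.

Suppose first that the rebound is always $e$.

*Step 1: the exit index does not depend on $s\in(0,1)$.* Fix $K$ and $s_0\in(0,1)$, with exit index $L$. For $s$ near $s_0$,
$$(b_L,u_L)^T=P(s,1)^T,\qquad P=M_{L-1}\cdots M_K.$$
Assume that $b_L(s_0)=0$. Then $b_{L+1}(s_0)=-e<0$, so near $s_0$ we have
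$$e=-u_L(s)+\omega_L[b_L(s)]_+.$$
The right side has a kink unless the affine function $b_L$ has slope zero. In that case $u_L$ must have slope zero too. Then $P(1,0)^T=0$, contrary to $\det P>0$.

Hence $b_L(s_0)<0$. The exit index is locally constant, so it has one value $L_K$ on $(0,1)$. Since the rebound is constant,
$$P_K:=M_{L_K-1}\cdots M_K=\begin{pmatrix}-d_K&*\\0&-e\end{pmatrix},\qquad d_K=\frac{\det P_K}e>0.\tag{4.1}$$

*Step 2: $P_K=-eI$.* Consider the common orbit $\mathcal O(K,0)=\mathcal O(K+1,1)$, with exit index $L$. By continuity in $s$, it has $b_j\ge0$ for $K<j<L_K$ and $b_{L_K}\le0$. The same holds with $L_{K+1}$ in place of $L_K$. Since $b_{L+1}<0$, both indices lie in $\{L,L+1\}$, and the value $L+1$ requires $b_L=0$.

The two indices differ. Otherwise $M_K=P_{K+1}^{-1}P_K$ would be upper triangular, whereas $\omega_K>0$. Thus $b_L=0$. If $L_{K+1}=L$, then (4.1) gives $b_L=d_{K+1}(1-s)>0$ on $\mathcal O(K+1,s)$ for $0<s<1$, which is impossible at an exit index. Therefore $L_K=L$ and $L_{K+1}=L+1$, and
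$$P_K(0,1)^T=(0,-e)^T,\qquad P_{K+1}(1,1)^T=(-e,-e)^T.$$
This holds for every $K$. So $m=L_K-K$ is constant, and
$$M_{K+m-1}\cdots M_K=-eI\qquad(K\in\mathbb Z).\tag{4.2}$$

*Step 3: construction of the polygon.* Let $V_k\in\mathbb R^2$ solve
$$V_{k+1}=\beta_k(2V_k-V_{k-1}),\qquad [V_0,V_1]>0.\tag{4.3}$$
Then
$$[V_k,V_{k+1}]=\beta_k[V_{k-1},V_k],\qquad [V_{k-1},V_{k+1}]=2[V_k,V_{k+1}].\tag{4.4}$$
These identities give (2.4) for the directions of the $V_k$. They also allow us to choose arguments $\varphi_k$ of $V_k$ with increments in $(0,\pi)$. By (4.2), $V_{k+m}=-eV_k$, so $\varphi_{k+m}-\varphi_k$ is an odd multiple of $\pi$.

On $\mathcal O(k-1,0)$ we have $a_k=0$ and $a_j=\beta_{j-1}b_{j-1}>0$ for $k<j<k+m$. In this range $a_j$ is a fixed positive multiple of $[V_k,V_j]$, since both solve (2.3) and vanish at $k$. Induction gives $\varphi_j<\varphi_k+\pi$ for these $j$. Hence $\varphi_{k+m}<\varphi_k+2\pi$, and so $\varphi_{k+m}=\varphi_k+\pi$. Taking determinants in (4.2) shows that the coefficient is $e$.

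Conversely, let $\omega$ come from an $m$-gon with $m\ge3$. Define $V_k=\lambda_kW_k$, where $\lambda_0=1$ and
$$\frac{\lambda_k}{\lambda_{k-1}}=\frac{[W_{k-1},W_{k+1}]}{2[W_k,W_{k+1}]}>0.$$
Then $[2V_k-V_{k-1},V_{k+1}]=0$. So (4.3) holds with some coefficients, which equal $\beta_k$ by (4.4) and (2.4). The ratios $\lambda_k/\lambda_{k-1}$ are $m$-periodic, so $V_{k+m}$ is a fixed negative multiple of $V_k$. By (4.4), this multiple is $-e$.

The solution of the linear recurrence (2.3) with $(b_K,u_K)=(s,1)$ is a nonzero linear functional of $V_j$. It satisfies $a_K=s-1\le0\le\beta_Ks=a_{K+1}$. Hence
$$a_j=\sigma\|V_j\|\sin(\varphi_j-\varphi_*)$$
for some $\sigma>0$ and $\varphi_*\in[\varphi_K,\varphi_{K+1}]$. It follows that $b_j=a_{j+1}/\beta_j\ge0$ for $K\le j<K+m$. So this solution agrees with $\mathcal O(K,s)$ up to index $K+m$, where $(b,u)=-e(s,1)$. The velocity does not change afterwards, and $E_K(s)=e$. □

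Call the schedule $(\alpha_k)$ *Newtonian with coefficient $e$* if all its limit schedules are polygonal with coefficient $e$. For a periodic schedule, this means that its periodic extension is polygonal.

**Theorem 4.2.** *Under assumptions (1)–(3), the following alternative holds.*

*(a) If the schedule is Newtonian with coefficient $e$, the conclusions of Theorem 3.1 hold, and every limit obeys (1.4) with this same $e$ at every contact. In particular, $x_h$ converges as $h\to0$ on any interval $[0,T]$ on which this impact problem has a unique solution.*

*(b) If the schedule is not Newtonian, then for all data with a transversal first impact at $\tau$, two sequences $h\to0$ produce different restitution coefficients at $\tau$. Thus $x_h$ does not converge on any interval $[0,T]$ with $T>\tau$.*

*Proof.* In case (a), Theorem 4.1 gives $\mathcal E=\{e\}\subset[0,1)$, and Theorem 3.1 applies.

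In case (b), $\mathcal E$ is not a singleton. By Theorem 3.2, it suffices to find two positive elements of $\mathcal E$. So we need only exclude $\mathcal E=\{0,e\}$ with $e>0$.

In that situation, Lemma 2.1 and Theorem 4.1 show that every limit schedule is polygonal. By (2.5), each one either equals $1$ identically or has all its terms at most $3/4$. Both types occur. Hence $\alpha_k>7/8\ge\alpha_{k+1}$ for infinitely many $k$. This yields a limit schedule with $\omega_0\ge7/8\ge\omega_1$, which is of neither type. □

Part (a) includes grazing contacts, persistent contact and accumulation points of impacts.

### 4.2. The restitution spectrum

**Theorem 4.3.** *A number $e$ is the coefficient of a Newtonian schedule, for some $R_1>0$, if and only if it belongs to*
$$\Big\{0,\frac18\Big\}\cup\Big[\frac14,\frac13\Big)\cup\Big[\frac{11+5\sqrt5}{64},\frac7{18}\Big)\cup\Big[\frac{27}{64},1\Big).$$
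*Every positive number in this set is attained by a periodic schedule in $(0,1)$.*

*Proof.* For an arbitrary $m$-gon, define $\beta_k$ and $e$ as in Definition 2.2. Call it *admissible* if all $\beta_k<1$. Let $\Sigma_m$ be the set of coefficients of admissible $m$-gons. Periodic schedules have means, so the required set is $\bigcup_{m\ge2}\Sigma_m$. We know that $\Sigma_2=\{0\}$. Let $m\ge3$.

*Step 1: $\Sigma_m$ is an interval with minimum $\kappa_m:=\cos^m(\pi/m)$.* By (2.5) and (2.6), $e$ and each $\beta_k$ are sums of Laurent monomials in the $g_i$ with positive coefficients. As in geometric programming, they are therefore convex functions of $(\log g_i)$. So the admissible set is convex in these coordinates, and $\Sigma_m$ is an interval.

The regular polygon $\varphi_k=k\pi/m$ is admissible, with $\beta_k=\cos^2(\pi/m)$ and $e=\kappa_m$. The coefficient is a smooth, cyclically invariant function of the $m$ angle increments, whose sum is $\pi$. Hence the regular polygon is a critical point. If we fix $t_1=-\cot(\pi/m)$, the angles depend smoothly on $(\log g_i)$, so it is critical in these coordinates as well. By convexity it is a minimum.

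*Step 2: polygons with large coefficients.* Let $l=\lfloor(m-1)/2\rfloor$ and $r=m-1-l$. Take
$$g_i=\frac{l(l+1)}{i(i+1)}\quad(1\le i\le l),\qquad g_{m-1-j}=\frac{r(r+1)}{j(j+1)}\quad(1\le j\le r).$$
Both formulas give $g_l=1$, and $S=l^2+r^2-1$. By (2.5), all $\beta_k$ in one period equal $1$, except possibly
$$\beta_0=\frac S{2l(l+1)},\qquad\beta_l=\frac{lr}{(l+1)(r+1)},\qquad\beta_{m-1}=\frac S{2r(r+1)}.$$
These are at most $1$, because $r\in\{l,l+1\}$. The coefficient is $e_m^*=S/(2(l+1)(r+1))$, that is,
$$e_{2p}^*=\frac{p-1}{p+1},\qquad e_{2p+1}^*=\frac{2p^2-1}{2(p+1)^2}.$$
In logarithmic coordinates, convexity makes the segment from the regular polygon to this one admissible, except possibly at its far end. Hence
$$[\kappa_m,e_m^*)\subset\Sigma_m\subset[\kappa_m,1).\tag{4.5}$$

*Step 3: the cases $m=3,4,5$.* Formula (2.6) gives $\Sigma_3=\{1/8\}$.

For $m=4$, put $x=g_1/g_2$. Admissibility means $1/3<x<3$, and $16e=2+x+1/x$. So $\Sigma_4=[1/4,1/3)$.

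For $m=5$, shift the indices so that $\beta_1$ is largest, and scale so that $g=(x,1,y)$. Then
$$4\beta_1=1+x,\qquad4\beta_3=1+y,\qquad4\beta_4=1+\frac{1+x}y.$$
Thus $x<3$ and $(1+x)/x\le y\le x$. In particular, $x\ge(1+\sqrt5)/2$. By (2.6),
$$32e=\frac{1+x}x\Big(2+x+y+\frac{1+x}y\Big).$$
This is convex in $y$ and takes equal values at $y=(1+x)/x$ and $y=x$. Therefore
$$32e\le\frac{(1+2x)(1+x)^2}{x^2}.$$
The derivative of the right side is $2(x+1)(x^2-x-1)/x^3$. So the right side is less than its value $112/9$ at $x=3$. Hence $e<7/18=e_5^*$. Since $\kappa_5=(11+5\sqrt5)/64$, (4.5) gives the stated interval.

*Step 4: the remaining intervals overlap.* By concavity of $\log\cos$, the numbers $\kappa_m$ increase to $1$, and $\kappa_6=27/64$. By (4.5), it remains to prove
$$e_m^*>\kappa_{m+1}\qquad(m\ge6).\tag{4.6}$$
Since $\cos t\le\exp(-t^2/2)$ on $[0,\pi/2]$, a sufficient condition is $(m+1)\log(1/e_m^*)<\pi^2/2$.

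For $m=2p$, the left side is $(2p+1)\log\frac{p+1}{p-1}$. Its expansion in $1/p$ shows that it decreases in $p$. At $p=3$ it equals $7\log2<4.86<\pi^2/2$.

For $m=2p+1$, the left side is
$$4(p+1)\log\Big(1+\frac1p\Big)-2(p+1)\log\Big(1-\frac1{2p^2}\Big),$$
a sum of two decreasing functions of $p$. At $p=4$ it equals $10\log(50/31)<4.79<\pi^2/2$.

Only $m=7$ remains. Here $e_7^*=34/64$ and $\kappa_8=(17+12\sqrt2)/64$, so (4.6) reduces to $289>288$. □

**Remark 4.1.** A constant polygonal sequence satisfies (4.3) with constant coefficients, so it comes from a regular polygon. Constant schedules therefore supply only the countably many values $\kappa_m$. All the other values need variable relaxation. The extremal role of regular polygons in Step 1 parallels the centro-affine inequality of Tabachnikov [15]. We have not determined $\sup\Sigma_m$ for $m\ge6$, and Theorem 4.3 does not depend on it.

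## 5. Numerical results

Table 1 lists the velocities of $\mathcal O(0,s)$ up to the exit index, computed exactly from (2.1). The last entry of each row is minus the rebound.

**Table 1.** Normal velocities during one impact.

| One period $(\omega_0,\omega_1,\dots)$ | $s$ | $u_0,u_1,\dots,u_L$ |
|---|---|---|
| (3/5, 1/3) | 1 | 1, 2/5, 2/15, −4/15 |
| | 1/2 | 1, 7/10, 2/5, −1/5, −4/15 |
| (3/8, 1/4, 7/16, 1/4, 3/8) | 1 | 1, 5/8, 5/16, −15/64, −45/128 |
| | 1/2 | 1, 13/16, 17/32, −9/128, −63/256, −45/128 |
| (3/5) | 1 | 1, 2/5, −2/25, −28/125 |
| | 1/2 | 1, 7/10, 4/25, −19/125, −116/625 |
| (1/10, 1/10, 9/10) | 1 | 1, 9/10, 18/25, −693/500 |

**Example 5.1.** The first two schedules are polygonal, with $g=(5,3)$ and $g=(2,1,2)$. The third is the value $\alpha_k=0.6$ used in the experiments of [8]. Its rebound depends on the phase, so it selects no impact law. Alternating it with $1/3$ gives Newton's law with $e=4/15$.

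**Example 5.2.** The last schedule meets the conditions on $\alpha_k$ in [8], yet it has a rebound of $1.386$. By Theorem 3.2, a limit trajectory can leave the boundary faster than it arrived. So the hypothesis $\mathcal E\subset[0,1)$ of Theorem 3.1 is not automatic.

**Example 5.3.** Differentiability of $c$ cannot simply be dropped. Take $c(x)=\max\{x_1,x_2\}$, let $Q$ be the whole space, and set $\rho=0$, $\alpha_k\equiv1$, $x_0=(-1,-1)$ and $v_0=(1,1)$. Let $1/h=k+t$ with $0<t<1$, so that $x^k=-h(t,t)$. If the subgradient $(1,0)$ is chosen at this point, the next three iterates are
$$h(0,1-t),\qquad h(t,0),\qquad h(0,t-1).$$
The velocity is $-(t,1-t)$ from then on. Thus a schedule that is Newtonian at smooth boundaries can have a phase-dependent rebound at a corner.
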